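# Minimax Complexities for Transductive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the minimax excess risk of transductive learning under the squared loss, the logarithmic loss and other losses of similar curvature. The result holds on every finite population and for every hypothesis class with values away from the ends of the label range. It needs neither convexity nor a Bernstein condition. The answer is a single complexity measure, defined through the overlap of two independent random labelings. The upper and lower bounds both have leading constant one, and they differ only by a constant factor in the training size $m$ and an additive $O(1/m)$. The same formula determines which oracle inequalities can be achieved. When the test set is a small fraction of the training set, the formula reduces to a localized Rademacher complexity of the class itself. The proof rests on two results about sampling without replacement: a sharp converse to the second moment method, and a decomposition theorem for arbitrary distributions on the discrete cube.

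## 1 Introduction

Localized complexities are the standard way to obtain fast rates in learning theory (Bartlett et al., 2005). Tolstikhin, Blanchard and Kloft (2014) carried them over to transductive learning, where the training set is drawn without replacement from a known finite population and the remaining labels must be predicted. They bounded the excess risk of empirical risk minimization under a Bernstein condition, and asked whether the structure of sampling without replacement allows sharper estimates.

Behind this lies a more basic question. Given a class and a population, what is the smallest excess risk that any learner can guarantee? In well-specified models such questions are answered by the metric entropy theory of Le Cam (1973) and Birgé (1983). In transduction the labels are arbitrary, and that theory does not apply.

This paper answers the question for curved losses. We define an *overlap complexity* $\rho_n$ and prove that, with $m$ training points and $u\ge m$ test points,
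$$
\rho_{2m}-\frac Cm\;\le\;\text{minimax excess risk}\;\le\;\rho_{cm}+\frac Cm .
$$
The constants depend only on the loss. The upper bound holds for every $u$. For small $u/m$ it leads to two-sided bounds by an offset Rademacher complexity, in which only the offset differs, and by an arbitrarily small amount. In that regime localized complexity is therefore the right answer for every class, convex or not. For large test sets we show that it can be off by a polynomial factor.

The proof uses two tools. The first says that the Kullback–Leibler divergence carried by a random subsample is matched by the $\chi^2$ divergence of a reweighted prior, at the cost of a constant factor in the sampling rate. The second writes any distribution of labels as a mixture whose components, after slight randomization, look like independent noise to a small sample. Its errors are relative rather than additive, which is why no logarithmic factor appears and the leading constant is one.

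## 2 The Transductive Setting and Earlier Results

Identify the population with $[N]=\{1,\dots,N\}$, and let $y\in\{-1,1\}^N$ be an arbitrary labeling. The learner sees the labels on a uniformly random set of $m$ points and predicts $\hat y_i\in[-1,1]$ on the complement $U$, which has size $u=N-m\ge1$. It may randomize, and its predictions need not come from the hypothesis class.

Let $\ell(a,\pm1)\in[0,\infty]$ be the loss of the prediction $a$. For $b\in[-1,1]$, write $\ell(a,b)$ for the expected loss against a random sign with mean $b$, and put $H(b)=\ell(b,b)$. Let $\mathrm{kl}(b\|a)$ be the Kullback–Leibler divergence between signs with means $b$ and $a$.

**Assumption 1.** There is $\Lambda\ge1$ such that $\ell(0,\pm1)\le\Lambda$ and, for all $a,b\in[-1,1]$,
$$
H(b)+\Lambda^{-1}(a-b)^2\le \ell(a,b)\le H(b)+\Lambda\,\mathrm{kl}(b\|a).
$$

This assumption is in force throughout. The squared loss $(a-y)^2$ and the logarithmic loss $-\log\frac{1+ay}2$ satisfy it with $\Lambda=2$. The zero-one loss does not.

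Write $L_U(h,y)=|U|^{-1}\sum_{i\in U}\ell(h_i,y_i)$, and $L_N$ for the average over $[N]$. Norms and inner products are normalized in the same way: $\|g\|_U^2=|U|^{-1}\sum_{i\in U}g_i^2$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $[N]$.

A hypothesis class is any nonempty subset $\mathcal H$ of $Q=[-\frac12,\frac12]^N$. Replacing $\frac12$ by another number below one changes only constants. Following Tolstikhin et al. (2014), we compare with the best hypothesis on the test set:
$$
V_{m,u}(\mathcal H)=\inf_{\hat y}\max_y\ \mathbb E\Big[L_U(\hat y,y)-\inf_{h\in\mathcal H}L_U(h,y)\Big].
$$
For the squared loss, allowing real labels in $[-1,1]$ leaves this value unchanged. Indeed, the learner can round its labels to unbiased random signs, and the excess loss is convex in the test labels.

We will solve a more general problem. For a *benchmark* $\Phi:\{-1,1\}^N\to\mathbb R$, let
$$
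W_m(\Phi)=\inf_{\hat y}\max_y\big\{\mathbb E L_U(\hat y,y)-\Phi(y)\big\}.
$$
Call $\Phi$ *stable* if, whenever $y$ and $y'$ differ only at $i$,
$$
\Phi(y')-\Phi(y)\le\frac1N\max_{|a|\le1/2}\{\ell(a,y_i')-\ell(a,y_i)\}. \tag{1}
$$
For $1\le k\le N$, the benchmark $\Phi_k(y)=\mathbb E\inf_{h\in\mathcal H}L_{U}(h,y)$, with $U$ a uniform $k$-subset, is stable. We have $V_{m,u}(\mathcal H)=W_m(\Phi_u)$, while $\Phi_N$ compares with the best hypothesis on the whole population. The right side of any oracle inequality, $\inf_{h\in\mathcal H}\{L_N(h,y)+\mathrm{pen}(h)\}$, is also stable.

### 2.1 State of the Art and Related Work

The setting goes back to Vapnik (1998), and global Rademacher bounds are due to El-Yaniv and Pechyony (2009). The concentration inequalities of Tolstikhin et al. (2014) were improved by Polaczyk (2023). Yang (2026) obtained localized bounds with the same form as the inductive ones for all $m$ and $u$. These are upper bounds, and the fast rates among them require a Bernstein condition.

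The available lower bounds mostly concern the worst class of a given size. See Tolstikhin and Lopez-Paz (2016) for realizable classification, and Gao and Qian (2026) for proper leave-one-out prediction with finitely many experts. Qian and Xu (2026) prove leave-one-out oracle inequalities with leading constant larger than one.

In inductive regression, Rakhlin et al. (2017) showed that agnostic and well-specified rates can differ. For entropy $\varepsilon^{-a}$ with $a>2$ and sample size $n$, they gave an upper bound $n^{-1/a}$ and a lower bound $n^{-1/(a-1)}$. Offset Rademacher complexities were developed for this problem by Liang et al. (2015), whose upper bound for nonconvex classes involves an enlarged, star-shaped class.

The idea of characterizing all achievable stable benchmarks is due to Cover (1965), who did so for sequential prediction with the zero-one loss. We know of no published counterpart for learning from a random sample.

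## 3 New Inequalities for Sampling Without Replacement

Let $S_t$ contain each point of $[N]$ independently with probability $t$. We couple these sets so that they increase with $t$. Given its size, $S_t$ is a uniform sample without replacement. Let $J$ be uniform on $[N]$, and let
$$
\mathcal O_t=\big(J,\ S_t\setminus\{J\},\ y_{S_t\setminus\{J\}}\big)
$$
be the data available for predicting $y_J$. The index $J$, the sets $S_t$ and the labels are independent. Mutual information is denoted by $\mathsf I$.

For $f\in(-1,1)^N$, let $P_f$ be the law of independent signs with means $f_i$. For laws $\pi,\nu$ on $\{-1,1\}^N$, with subscripts denoting marginals, define
$$
D_t(\pi,f)=\mathbb E\,\mathrm{KL}\big(\pi_{S_t}\,\|\,(P_f)_{S_t}\big),
\qquad
\mathcal K_t(\nu,f)=\mathbb E\prod_{i=1}^N\Big(1+t\,\frac{(y_i-f_i)(y_i'-f_i)}{1-f_i^2}\Big),
$$
where $y,y'$ are independent with law $\nu$.

We call $\mathcal K_t$ the *overlap energy*. It equals one plus the $\chi^2$ divergence between the laws of $(S_t,y_{S_t})$ under $\nu$ and under $P_f$. For $f=0$ it is $\mathbb E(1+t)^{N-d}(1-t)^d$, where $d$ is the Hamming distance between $y$ and $y'$.

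### 3.1 The New Results

**Theorem 2 (Converse to the second moment method).** Let $p\in(0,1]$ and $f\in(-1,1)^N$, and put
$$
q=\frac{2p}{1+p-(1-p)\max_i f_i^2}.
$$
Then for every law $\pi$,
$$
D_p(\pi,f)\le\min_\nu\big\{2\,\mathrm{KL}(\pi\|\nu)+\log\mathcal K_p(\nu,f)\big\}\le D_q(\pi,f),
$$
where $\nu$ ranges over laws on the support of $\pi$. For $f=0$ and every $p$, the rate $q=2p/(1+p)$ cannot be lowered.

**Corollary 3.** In the notation of Theorem 2, suppose that a function $g$ satisfies $\mathbb E_\nu g\le\log\mathcal K_p(\nu,f)$ for all $\nu$. Then $\mathbb E_\pi g\le2D_q(\pi,f)+3$ for all $\pi$.

The next result produces a random center $f\in[-1,1]^N$, which we move into $Q$ as follows. Let $\tilde f_i$ be $f_i$ clipped to $[-\frac12,\frac12]$, and let $\beta_i=(1+|\tilde f_i|)/(1+|f_i|)$. Obtain $\tilde y$ from $y$ by flipping each label equal to $\operatorname{sign}(f_i)$ independently with probability $1-\beta_i$. Then
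$$
\mathbb E[\tilde y_i\mid y,f]=\tilde f_i+\beta_i(y_i-f_i). \tag{2}
$$

**Theorem 4 (Decomposition with relative error).** For every $\varepsilon>0$ there is an integer $k\ge1$ with the following property. Let $t\in(0,\frac12]$, and let $y$ have any law on $\{-1,1\}^N$. Then there is a finitely valued random vector $f$, coupled with $y$ and satisfying $\mathbb E[y\mid f]=f$, such that with
$$
A=\mathbb E\big(\mathbb E[y_J\mid f,\mathcal O_t]-f_J\big)^2
$$
we have:

1. $\mathsf I(f;y_J\mid\mathcal O_s)\le\varepsilon A$ for some $s\in[t,2t]$;
2. $\mathbb E\,D_q(\mathrm{Law}(\tilde y\mid f),\tilde f)\le\varepsilon NqA$ for $q=t/k$.

### 3.2 Discussion

The left inequality in Theorem 2 is the usual second moment method, including the freedom to modify the prior (Ingster and Suslina, 2003). The right inequality says that this method always succeeds. Samorodnitsky (2020) bounds $\log\mathcal K_p(\pi,0)$ by the average Rényi divergence of order two of a random marginal. That divergence can be much larger than the Kullback–Leibler divergence, and reweighting is what closes the gap. A similar factor of two occurs in Kahane's conjectured condition for Gaussian multiplicative chaos, discussed by Shamov (2016).

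In Theorem 4, $A$ measures how much a sample of rate $t$ improves on the center. Part 1 says that revealing the center to a learner is worth only $\varepsilon A$. Part 2 says that a sample smaller by a constant factor finds only $\varepsilon A$ information per point against independent noise.

Pinning lemmas (Montanari, 2008; Raghavendra and Tan, 2012) and the decomposition of El Alaoui and Montanari (2022) also reduce correlations by conditioning on side information. Here we need errors relative to $A$, with $k$ independent of everything but $\varepsilon$.

### 3.3 Proof Sketch

For Theorem 2, the optimal reweighting corresponds to a multilinear polynomial that is large on the support of $\pi$. We evaluate this polynomial at Horvitz–Thompson estimates of the labels, after adding imaginary noise from a stopped planar Brownian motion. By subharmonicity, the expected logarithm of its modulus can only increase. Under $P_f$, its second moment is at most the energy.

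For Theorem 4, the center is the optimal rate–distortion quantization of $y$. The optimality conditions (Csiszár, 1974; Lindsay, 1983) say that $y-f$ is sub-Gaussian given $f$. This forces predictability to grow substantially with the sample size, which gives part 2. Part 1 compares two posterior replicas, in the spirit of localized PAC-Bayesian bounds (Catoni, 2007). Appendix B contains the full proofs.

## 4 Minimax Excess Risk via Overlap Complexity

Fix a constant $K\ge4\Lambda$. For real $0<n\le N$, define the *overlap complexity*
$$
\rho_n(\Phi)=\sup_{f\in Q}\ \sup_\nu\Big\{\mathbb E_\nu\big[L_N(f,y)-\Phi(y)\big]-\frac Kn\log\mathcal K_{n/N}(\nu,f)\Big\}. \tag{3}
$$
One looks for random labels on which the benchmark beats a fixed center, and pays for the overlap between two independent draws. No learner or posterior distribution appears in (3). The following theorem is our main result.

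**Theorem 5.** There are $c\in(0,1)$ and $C$, depending only on $K$ and $\Lambda$, such that for all $1\le m<N$ and every stable $\Phi$,
$$
W_m(\Phi)\le\rho_{cm}(\Phi)+\frac Cm .
$$
Conversely, $W_m(\Phi)\ge\rho_n(\Phi)-K^2/m$ whenever $n\le N$ and $m\le(1-2\Lambda/K)n$. In particular, for every class $\mathcal H\subseteq Q$ and all $m\le u$,
$$
\rho_{2m}(\Phi_u)-\frac {K^2}m\;\le\;V_{m,u}(\mathcal H)\;\le\;\rho_{cm}(\Phi_u)+\frac Cm .
$$

If $\delta N\le u<m$, the lower bound applies with $n=N$ and $K=2\Lambda/\delta$. Smaller test sets are treated in Corollary 6.

**Proof sketch.** The lower bound is a second moment argument. For the upper bound, fix a prior on the labels and apply Theorem 4. By part 1, the Bayes learner beats the center $f$ by an amount of order $A$, although it does not know $f$. By part 2 and Corollary 3, the benchmark beats the center by at most $\rho_{cm}+O(\varepsilon A)+O(1/m)$. For small $\varepsilon$, the learner's gain absorbs the term $O(\varepsilon A)$. Details are in Appendix C. ∎

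### 4.1 When Localized Complexities Are Exact

For $\gamma\ge0$, a uniform $k$-subset $U$, and independent labels $y\sim P_f$, put
$$
R_k(\gamma)=\sup_{f\in Q}\mathbb E\sup_{h\in\mathcal H}\big\{L_U(f,y)-L_U(h,y)+\gamma\|h-f\|_U^2\big\}.
$$
For the squared loss, the expression in braces is
$$
\frac1k\sum_{i\in U}\Big(2(y_i-f_i)(h_i-f_i)-(1-\gamma)(h_i-f_i)^2\Big).
$$
Thus $R_k$ is an offset Rademacher complexity, with centered signs as multipliers, computed on a sample drawn without replacement.

**Corollary 6.** For every $\gamma\in(0,1]$ there are $c,C>0$, depending only on $\gamma$ and $\Lambda$, such that every class $\mathcal H\subseteq Q$ satisfies
$$
R_u(0)\le V_{m,u}(\mathcal H)\le R_u(\gamma)+\frac Cm\qquad\text{whenever }u\le cm .
$$
For arbitrary $u$, the lower bound still holds, and $V_{m,u}(\mathcal H)\le R_k(\gamma)+C/m$ for all integers $1\le k\le\min(u,cm)$.

The upper bound has no multiplicative constant and no entropy term, and the class is not enlarged. In this regime, independent label noise is essentially the worst case.

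For large test sets the overlap term in (3) matters. Write $R_m^{(j)}$ for $R_m(0)$ computed for a class $\mathcal H_j$.

**Proposition 7.** Consider the squared loss. Let $0<\alpha\le\frac12$, and let $N$ be a multiple of $3m$ with $m/N\le\alpha^{2/3}$. There are classes $\mathcal H_1,\mathcal H_2\subseteq[-\alpha,\alpha]^N$, each the convex hull of $2^{3m}$ points, such that $R^{(1)}_m\le2\alpha\le2R^{(2)}_m$ and, for an absolute constant $C$,
$$
V_{m,u}(\mathcal H_1)\ge\alpha-\frac Cm,\qquad
\frac{\alpha^{4/3}}5-\frac Cm\le V_{m,u}(\mathcal H_2)\le15\,\alpha^{4/3}.
$$

For $\alpha=m^{-1/2}$, the second class has localized complexity at least $m^{-1/2}$ and minimax risk of order $m^{-2/3}$. The first class has at most twice that localized complexity, yet it is polynomially harder to learn.

## 5 Conclusion

For curved losses, one formula describes the achievable transductive excess risk for all classes in $Q$, and indeed for all stable benchmarks. It agrees with localized complexity when the test set is small, and it involves dependent noise when the test set is large.

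The results have three limitations. They hold in expectation. The optimal learner comes from the minimax theorem, and we make no claim that it is proper or efficient. The proofs do not cover the zero-one loss, or classes that reach the ends of the label range.

## Appendix A. Standard Information Inequalities

We use the chain rule, data processing and joint convexity of KL, together with
$$
\tfrac12(a-b)^2\le\mathrm{kl}(b\|a)\le\frac{(a-b)^2}{1-a^2}. \tag{4}
$$
The Donsker–Varadhan inequality states that
$$
\mathbb E_Pg\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^g. \tag{5}
$$
In particular, $\mathbb Eg(X,Y)\le\mathsf I(X;Y)$ if $e^g$ has mean at most one under the product of the marginals. Also, $\mathsf I(X;Y)\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y\mid X)\|P')$ for every fixed law $P'$.

For a set function $\psi$, differentiating the polynomial $\mathbb E\psi(S_t)$ in $t$ gives $N\,\mathbb E[\psi(S_t\cup\{J\})-\psi(S_t\setminus\{J\})]$. With the chain rule, this yields the area identities of coding theory (Ashikhmin et al., 2004):
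$$
\frac d{dt}D_t(\pi,f)=N\,\mathbb E\,\mathrm{kl}\big(\mathbb E[y_J\mid\mathcal O_t]\,\|\,f_J\big),
\qquad
\frac d{dt}\mathsf I(X;y_{S_t}\mid S_t)=N\,\mathsf I(X;y_J\mid\mathcal O_t). \tag{6}
$$
Here $(X,y)$ is finitely valued and independent of the sampling. The first derivative is nondecreasing in $t$, by convexity of $\mathrm{kl}$. Hence $D_t$ is convex and nondecreasing, with $D_0=0$.

Similarly, let $d_k$ be the mean of $\mathrm{KL}(\pi_U\|(P_f)_U)$ over $k$-subsets $U$. Its increments are nondecreasing and $d_0=0$. Jensen's inequality for its piecewise linear interpolation gives
$$
\frac{d_k}k\le\frac{D_{n/N}(\pi,f)}n\qquad(1\le k\le n\le N). \tag{7}
$$

## Appendix B. Proofs from Section 3

### Proof of Theorem 2

*Left inequality.* For signs $y_i,y_i'$,
$$
1+\frac{(y_i-f_i)(y_i'-f_i)}{1-f_i^2}=\frac{\mathbf 1\{y_i=y_i'\}}{P_{f_i}(y_i)}.
$$
Let $\bar\pi,\bar\nu,\bar P$ be the laws of $(S_p,y_{S_p})$ under $\pi,\nu,P_f$. The identity shows that $\mathcal K_p(\nu,f)=\mathbb E_{\bar\nu}[d\bar\nu/d\bar P]$. We may assume $\mathrm{KL}(\pi\|\nu)<\infty$. By (5),
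$$
D_p(\pi,f)=\mathrm{KL}(\bar\pi\|\bar\nu)+\mathbb E_{\bar\pi}\log\frac{d\bar\nu}{d\bar P}
\le2\,\mathrm{KL}(\bar\pi\|\bar\nu)+\log\mathcal K_p(\nu,f).
$$
Data processing gives $\mathrm{KL}(\bar\pi\|\bar\nu)\le\mathrm{KL}(\pi\|\nu)$.

*Complex weights.* Note that $q\le1$. Start a planar Brownian motion at $1\in\mathbb C$, and stop it at the first time $\zeta$ at which its real part is $0$ or $1/q$. Let $\omega$ be the stopping point. Optional stopping gives $\mathbb E\zeta=1/q-1$ and
$$
\mathbb P(\operatorname{Re}\omega=1/q)=q,\qquad\mathbb E\omega=1,\qquad\mathbb E|\omega|^2=1+2\mathbb E\zeta=2/q-1 .
$$
Let $\omega_1,\dots,\omega_N$ be independent copies, independent of $y$, and put $z_i=y_i\omega_i$. We need three properties.

(a) The set $S=\{i:\operatorname{Re}\omega_i\ne0\}$ has the law of $S_q$. Given $i\notin S$, the variable $\omega_i$ is purely imaginary and symmetric, so the law of $z_i$ does not depend on $y_i$. Thus $z$ can be simulated from $(S,y_S)$. The divergence between its laws under $\pi$ and $P_f$ is therefore at most $D_q(\pi,f)$.

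(b) Put $w_i=p/(1-f_i^2)$. Under $P_f$, the $z_i$ are independent with means $f_i$. By the choice of $q$,
$$
\mathbb E|z_i-f_i|^2=2/q-1-f_i^2\le1/w_i .
$$

(c) For $a,b\in\mathbb C$ and $\delta>0$, the function $x\mapsto\log(|a+bx|^2+\delta)$ is smooth and subharmonic on $\mathbb C$, with bounded gradient. By Itô's formula, its mean at $\omega$ is at least its value at $1$. Apply this to one coordinate at a time. For every multilinear polynomial $G$ and every fixed $y$, we obtain
$$
\log(|G(y)|^2+\delta)\le\mathbb E_\omega\log(|G(z)|^2+\delta).
$$

Write $G(x)=\sum_{B\subseteq[N]}c_B\prod_{i\in B}(x_i-f_i)$ and $w_B=\prod_{i\in B}w_i$. By (b), $\mathbb E|G(z)|^2\le\sum_B|c_B|^2/w_B$ under $P_f$. Combining (c), (5) and (a), and letting $\delta\to0$, gives
$$
\mathbb E_\pi\log|G(y)|^2\le D_q(\pi,f)+\log\sum_B\frac{|c_B|^2}{w_B}. \tag{8}
$$

*Right inequality.* Put $\hat\nu(B)=\sum_y\nu(y)\prod_{i\in B}(y_i-f_i)$. Then $\mathcal K_p(\nu,f)=\sum_Bw_B\hat\nu(B)^2\ge1$. Consequently the minimum in the theorem is attained at some $\nu$ that is positive on the support of $\pi$. Let $\mathcal K$ be its energy, and take $c_B=w_B\hat\nu(B)$, so that $\sum_Bc_B^2/w_B=\mathcal K$.

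The objective
$$
2\sum_y\pi(y)\log\frac{\pi(y)}{\nu(y)}+\log\sum_Bw_B\hat\nu(B)^2
$$
is unchanged when $\nu$ is multiplied by a positive constant. Its partial derivatives therefore vanish at the minimizer. This says that $G(y)=\mathcal K\,\pi(y)/\nu(y)$ on the support of $\pi$. Substituting into (8),
$$
2\log\mathcal K+2\,\mathrm{KL}(\pi\|\nu)\le D_q(\pi,f)+\log\mathcal K,
$$
which is the claim.

*Sharpness.* Take $N=1$, $f=0$, and let $\pi$ have mean $a\to0$. The middle term is
$$
\min_b\{2\,\mathrm{kl}(a\|b)+\log(1+pb^2)\}=(1+o(1))\frac{p\,a^2}{1+p},
$$
whereas $D_{q'}(\pi,0)=(1+o(1))q'a^2/2$. So any valid rate $q'$ is at least $2p/(1+p)$. ∎

### Proof of Corollary 3

Let $M=\max(0,\lfloor g\rfloor)$ and $\lambda_j=\pi(M=j)$. For $\lambda_j>0$, let $\pi_j=\pi(\cdot\mid M=j)$. If $j\ge1$, every $\nu$ supported on $\{M=j\}$ has $\log\mathcal K_p(\nu,f)\ge j$. Theorem 2 then gives $D_q(\pi_j,f)\ge j$, which is also true for $j=0$. Since $\pi_j\le\pi/\lambda_j$,
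$$
\mathbb E_\pi M\le\sum_j\lambda_jD_q(\pi_j,f)\le D_q(\pi,f)+\sum_j\lambda_j\log\frac1{\lambda_j}.
$$
Comparison with the geometric law $(1-e^{-1/2})e^{-j/2}$ bounds the last sum by $\frac12\mathbb E_\pi M+1$. Hence $\mathbb E_\pi M\le2D_q(\pi,f)+2$. Finally, $g\le M+1$. ∎

### Proof of Theorem 4

Let $\pi$ be the law of $y$, and put
$$
\theta=\min(\varepsilon,1/512),\qquad b=\theta Nt,\qquad k=\lceil10/(\theta\varepsilon)\rceil .
$$

**Step 1: the center.** For a probability measure $r$ on $[-1,1]^N$, let $Z_r(y)=\int e^{-b\|y-g\|^2}r(dg)$. Choose $r$ to maximize $\mathbb E_\pi\log Z_r(y)$. The vectors $Z_r$ form the convex hull of a compact subset of a finite-dimensional space. So a maximizer exists and can be taken finitely supported. Write $Z=Z_r$.

Differentiating toward a point mass at $g$ gives
$$
\Psi(g):=\sum_y\pi(y)\frac{e^{-b\|y-g\|^2}}{Z(y)}\le1 .
$$
This extends to all $g\in\mathbb R^N$, because clipping $g$ to the cube increases $\Psi$. Since $\int\Psi\,dr=1$, equality holds on the support of $r$.

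Given $y$, draw $f$ from
$$
\kappa_y(g)=r(g)\,e^{-b\|y-g\|^2}/Z(y).
$$
The law of $y$ given $f$ is then $\pi(y)e^{-b\|y-f\|^2}/Z(y)$. The inequality $\Psi(f+x)\le1$ becomes
$$
\mathbb E\big[e^{2b\langle y-f,x\rangle}\mid f\big]\le e^{b\|x\|^2}\qquad(x\in\mathbb R^N). \tag{9}
$$
Expanding at $x=0$ shows that $\mathbb E[y\mid f]=f$.

Put $A(s)=\mathbb E(\mathbb E[y_J\mid f,\mathcal O_s]-f_J)^2$. This function is nondecreasing, with $A(0)=0$ and $A(t)=A$.

**Step 2: proof of part 1.** Let $S=S_t$, and let $(y',f')$ be a conditionally independent copy of $(y,f)$ given $(S,y_S)$. Thus $y'_S=y_S$, and the two pairs are exchangeable given $S$. Define
$$
\Delta_i=(y_i-f_i')^2-(y_i-f_i)^2,\qquad\Gamma=\frac1N\,\mathbb E\sum_i\Delta_i,\qquad v=\mathbb E\|f-f'\|^2 .
$$
Exchangeability gives $\mathbb E\sum_{i\in S}\Delta_i=0$. It also makes the normalizing constants cancel in
$$
\mathbb E\,\mathrm{KL}(\kappa_y\|\kappa_{y'})=\mathbb E\,\mathrm{KL}(\kappa_{y'}\|\kappa_y)
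=b\,\mathbb E\big[\|y-f'\|^2-\|y'-f'\|^2\big]=b\Gamma .
$$
The law of $f$ given $(S,y_S)$ and the law of $f'$ given $(S,y,f)$ both equal $\mathbb E[\kappa_{y'}\mid S,y]$. By convexity of KL, and because $S$ is independent of $(y,f)$,
$$
\mathsf I(f;y\mid S,y_S)\le b\Gamma,\qquad
\mathsf I\big(S;(y,f,f')\big)=\mathsf I(S;f'\mid y,f)\le b\Gamma . \tag{10}
$$

We now show that $\Gamma\le A$. For $|x|\le1$ we have $\mathbb E\exp\big(x(\mathbf 1\{i\in S\}-t)\big)\le e^{tx^2}$. Take $x_i=-\eta\Delta_i$ with $\eta=1/256$, and note that $|\Delta_i|\le\min(4,\,4|f_i-f_i'|)$. By (5) and (10),
$$
\eta Nt\,\Gamma=\mathbb E\sum_ix_i(\mathbf 1\{i\in S\}-t)\le b\Gamma+t\,\mathbb E\sum_ix_i^2\le b\Gamma+16\eta^2Nt\,v .
$$
Since $b\le Nt/512$, this gives $\Gamma\le v/8$.

Given $(f,S,y_S)$, the replica $f'$ is independent of $y$. So $(f_i+f_i')/2$ predicts $y_i$ no better in mean square than $\mathbb E[y_i\mid f,S,y_S]$ does. Hence
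$$
(1-t)A\ge\frac1N\,\mathbb E\sum_{i\notin S}\Big[(y_i-f_i)^2-\Big(y_i-\frac{f_i+f_i'}2\Big)^2\Big]
=\frac1{4N}\,\mathbb E\sum_{i\notin S}(f_i-f_i')^2-\frac\Gamma2 .
$$
For a fixed set $S$, the mean of $(f_i-f_i')^2$ is $2\,\mathbb E\operatorname{Var}(f_i\mid y_S)$. This does not decrease when $i$ is removed from $S$. The first term on the right is therefore at least $(1-t)v/4$. As $t\le\frac12$, we get $A\ge v/4-\Gamma\ge\Gamma$.

Now (6) and (10) give
$$
N\int_t^{2t}\mathsf I(f;y_J\mid\mathcal O_s)\,ds\le\mathsf I(f;y\mid S,y_S)\le bA=\theta NtA .
$$
Since $\theta\le\varepsilon$, part 1 follows.

**Step 3: proof of part 2.** Let $q=t/k$. By the pigeonhole principle, there is $\tau\in\{0,q,\dots,t-q\}$ with $A(\tau+q)-A(\tau)\le A/k$. In this step put
$$
S=S_\tau,\qquad S^+=S_{\tau+q},\qquad T=S^+\setminus S,\qquad\mathcal F=(f,S,T).
$$
The set $T$ has the law of $S_q$. Define the vectors
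$$
M=\mathbb E[y\mid\mathcal F,y_S]-f,\qquad M^+=\mathbb E[y\mid\mathcal F,y_{S^+}]-f,\qquad B=\mathbb E[M\mid\mathcal F,\tilde y_T].
$$

By Jensen's inequality, (9) holds for $M$ in place of $y-f$, conditionally on $\mathcal F$. Apply (5) conditionally on $\mathcal F$ to $2b\langle M,B\rangle-b\|B\|^2$. Since $\mathbb E\langle M,B\rangle=\mathbb E\|B\|^2$,
$$
\begin{aligned}
b\,\mathbb E\|B\|^2&\le\mathsf I(y_S;\tilde y_T\mid\mathcal F)
\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde y_T\mid\mathcal F,y_S)\,\|\,(P_{\tilde f})_T\big)\\
&\le\mathbb E\sum_{i\in T}\mathrm{kl}\big(\mathbb E[\tilde y_i\mid\mathcal F,y_{S^+\setminus\{i\}}]\,\|\,\tilde f_i\big)
\le\tfrac43Nq\,A(\tau+q).
\end{aligned}
$$
The third inequality is the chain rule, followed by further conditioning on $y_{S^+\setminus\{i\}}$ in the $i$th term. The last uses (2), (4) and $|\tilde f_i|\le\frac12$. Thus $\mathbb E\|B\|^2\le4A/(3\theta k)$.

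Let $\tilde{\mathcal O}_q$ be $\mathcal O_q$ with $\tilde y$ in place of $y$, and put $e=\mathbb E(\mathbb E[y_J\mid f,\tilde{\mathcal O}_q]-f_J)^2$. The tower property gives
$$
\mathbb E[y\mid\mathcal F,\tilde y_T]-f=B+\mathbb E[M^+-M\mid\mathcal F,\tilde y_T],
$$
and the left side does not depend on $S$. Square each coordinate, sum over $i\notin S^+$, and take expectations. By Jensen's inequality and orthogonality of martingale increments,
$$
(1-\tau-q)\,e\le2\,\mathbb E\|B\|^2+2(1-\tau-q)\big(A(\tau+q)-A(\tau)\big).
$$
Since $1-\tau-q\ge\frac12$, we get $e\le(6/\theta+2)A/k$. Finally, convexity of $D_q$ in $q$, together with (6), (2) and (4), yields
$$
\mathbb E\,D_q(\mathrm{Law}(\tilde y\mid f),\tilde f)\le\tfrac43Nq\,e\le\frac{10}{\theta k}NqA\le\varepsilon NqA .\qquad∎
$$

## Appendix C. Proofs for Section 4

We first record two consequences of Assumption 1. If $X\in[-1,1]$ is random with mean $a$, then $\mathbb E\ell(a,X)=H(a)$, so
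$$
\Lambda^{-1}\operatorname{Var}X\le H(a)-\mathbb EH(X)\le\Lambda\,\mathbb E\,\mathrm{kl}(X\|a). \tag{11}
$$
Next, for $|a|<1$ write $\ell(a,b)=H(a)+\sigma(a)(b-a)$. Then
$$
(\sigma(a)-\sigma(b))(b-a)=[\ell(a,b)-H(b)]+[\ell(b,a)-H(a)].
$$
Hence $\sigma$ is nonincreasing and, by (4), $3\Lambda$-Lipschitz on $[-\frac12,\frac12]$.

### Proof of Theorem 5

**Step 1: passing to the sets $S_t$.** Let $W(t)$ be the minimax value of $\mathbb E\ell(\hat y,y_J)-\Phi(y)$ when the prediction is based on $\mathcal O_t$. There are finitely many labelings, and the finite risk vectors of randomized learners form a convex set. The minimax theorem gives
$$
W(t)=\sup_\pi\phi_\pi(t),\qquad\phi_\pi(t)=\mathbb EH\big(\mathbb E[y_J\mid\mathcal O_t]\big)-\mathbb E_\pi\Phi .
$$
Here the Bayes predictions $\pm1$ can be approximated from inside $(-1,1)$, by Assumption 1. By (11), $\phi_\pi$ is nonincreasing.

The value $W_m=W_m(\Phi)$ corresponds to predicting $y_J$ from a uniform $m$-subset of $[N]\setminus\{J\}$. Let $X_t\sim\mathrm{Bin}(N-1,t)$. Either learner can simulate the other by subsampling, predicting $0$ when it has too few labels. As the loss is nonnegative,
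$$
W_m\le W(t)+\Lambda\,\mathbb P(X_t>m),\qquad W(t)\le W_m+\Lambda\,\mathbb P(X_t\le m-1). \tag{12}
$$

**Step 2: the lower bound.** Put $p=n/N$ and $t=(m+n)/(2N)$. Fix $f\in Q$ and $\nu$. By Assumption 1 and (6),
$$
\phi_\nu(t)\ge\mathbb E_\nu[L_N(f,y)-\Phi(y)]-\frac\Lambda N\frac d{dt}D_t(\nu,f).
$$
By convexity and Theorem 2, the derivative is at most $\log\mathcal K_p(\nu,f)/(p-t)$. Since $2\Lambda/(n-m)\le K/n$, it follows that $W(t)\ge\rho_n(\Phi)$.

Chebyshev's inequality gives $\mathbb P(X_t\le m-1)\le4n/(n-m)^2\le K^2/(\Lambda^2n)$. Now (12) proves the lower bound.

**Step 3: the learner against the center.** Put $t=m/(4N)$ and $\varepsilon=1/(\Lambda(6K+\Lambda))$. Let $k$ be given by Theorem 4, and set
$$
q=t/k,\qquad n=Nq/3=cm,\qquad c=1/(12k).
$$
Fix a prior $\pi$, and take $f$, $A$ and $s$ from Theorem 4. Two applications of (11) give
$$
\mathbb EH(\mathbb E[y_J\mid\mathcal O_s])
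\le\mathbb EH(\mathbb E[y_J\mid f,\mathcal O_s])+\Lambda\,\mathsf I(f;y_J\mid\mathcal O_s)
\le\mathbb EH(f_J)-\frac A\Lambda+\Lambda\varepsilon A .
$$
The second inequality uses $s\ge t$. Therefore
$$
\phi_\pi(2t)\le\phi_\pi(s)\le\mathbb EH(f_J)-\mathbb E\Phi(y)-6K\varepsilon A . \tag{13}
$$

**Step 4: the center against the benchmark.** In passing from $y$ to $\tilde y$, a label is flipped from $+1$ only if $\tilde f_i=\frac12$, and from $-1$ only if $\tilde f_i=-\frac12$. Since $\sigma$ is nonincreasing, the maximum in (1) is attained at $a=\tilde f_i$ for each such flip. Summing over the flips,
$$
L_N(\tilde f,y)-\Phi(y)\le L_N(\tilde f,\tilde y)-\Phi(\tilde y).
$$
Moreover, $\mathbb EL_N(\tilde f,y)=\mathbb E\ell(\tilde f_J,f_J)\ge\mathbb EH(f_J)$.

Condition on $f$. By (3), the function
$$
g(x)=\frac nK\big(L_N(\tilde f,x)-\Phi(x)-\rho_n(\Phi)\big)
$$
satisfies the hypothesis of Corollary 3 with center $\tilde f$ and $p=q/3$. The corresponding rate in Theorem 2 is at most $8p/3\le q$. Apply the corollary to $\mathrm{Law}(\tilde y\mid f)$, average over $f$, and use part 2 of Theorem 4:
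$$
\mathbb EH(f_J)-\mathbb E\Phi(y)\le\rho_n(\Phi)+\frac Kn\,(2\varepsilon NqA+3)
=\rho_n(\Phi)+6K\varepsilon A+\frac{3K}n .
$$
Together with (13), this gives $W(2t)\le\rho_{cm}(\Phi)+3K/(cm)$. Chebyshev's inequality gives $\mathbb P(X_{2t}>m)\le2/m$, and (12) completes the proof. ∎

### Proof of Corollary 6

Under $P_f$, the test labels are independent of the training labels. No learner then has smaller expected test loss than $f$, which proves the lower bound.

For the upper bound, use Theorem 5 with $K=72\Lambda^2/\gamma$, and put $n=cm$. Let $1\le k\le\min(u,n)$. Averaging over $k$-subsets of the test set shows that $\Phi_k\le\Phi_u$. It therefore suffices to prove $\rho_n(\Phi_k)\le R_k(\gamma)$.

Fix $f\in Q$, a law $\nu$ and a $k$-set $U$. We use the sequential coupling of Marton (1996). Let $y\sim\nu$, and let $a_i$ be the mean of $y_i$ given the earlier labels in $U$. Given $y$, draw the signs $y_i^0$, $i\in U$, independently, each from the maximal coupling of signs with means $a_i$ and $f_i$. Then $y^0\sim(P_f)_U$.

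Both signs have $P_{f_i}$-probability at least $\frac14$, so
$$
\delta_i:=\mathbb P(y_i^0\ne y_i\mid y)\le2|a_i-f_i|.
$$
By (4) and the chain rule, $\mathbb E\sum_{i\in U}\delta_i^2\le8\,\mathrm{KL}(\nu_U\|(P_f)_U)$.

Put $X_h(y)=L_U(f,y)-L_U(h,y)$. The Lipschitz bound on $\sigma$ gives
$$
X_h(y)-\mathbb E[X_h(y^0)\mid y]\le\frac{6\Lambda}k\sum_{i\in U}|h_i-f_i|\,\delta_i
\le\gamma\|h-f\|_U^2+\frac{9\Lambda^2}{\gamma k}\sum_{i\in U}\delta_i^2 .
$$
Take the supremum over $h$, and average over $y$ and $U$. By (7) and Theorem 2,
$$
\mathbb E_\nu[L_N(f,y)-\Phi_k(y)]\le R_k(\gamma)+\frac Kk\,d_k
\le R_k(\gamma)+\frac Kn\log\mathcal K_{n/N}(\nu,f).\qquad∎
$$

### Proof of Proposition 7

Take $K=8$, $n=2m$, $p=n/N$ and $d=3m$. Every class in $[-\alpha,\alpha]^N$ has $R_m(0)\le2\alpha$, since $\mathbb EL_U(f,y)\le1$ under $P_f$ and $L_U(h,y)\ge1-2\alpha$.

*The first class.* Draw $2^d$ independent uniform sign vectors, and let $\nu$ be their empirical law. The mean of $\mathcal K_p(\nu,0)$ is at most $1+2^{-d}(1+p)^N\le2$. Fix a list with energy at most $2$, and let $\mathcal H_1$ be $\alpha$ times its convex hull. On this list, $1-\Phi_u(y)\ge2\alpha-\alpha^2\ge\alpha$. Theorem 5 with $f=0$ gives the lower bound.

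*The second class.* Split $[N]$ into $d$ equal blocks. Let $\mathcal H_2$ consist of the vectors in $[-\alpha,\alpha]^N$ that are constant on blocks. A point of a uniform $m$-set is alone in its block with probability at least $\frac23$. Taking $f=0$ gives $R_m^{(2)}\ge\frac23(2\alpha-\alpha^2)\ge\alpha$.

For the lower bound, give the blocks independent uniform means $\pm s$, and draw the labels independently with these means. Then $\mathbb E[1-\Phi_u]\ge2\alpha s-\alpha^2$ and
$$
\mathcal K_p(\nu,0)\le\cosh(2s^2/3)^d\le e^{2ms^4/3}.
$$
With $s=\alpha^{1/3}/2$, we get $\rho_n(\Phi_u)\ge\frac56\alpha^{4/3}-\alpha^2\ge\alpha^{4/3}/5$.

For the upper bound, put $\lambda=\alpha^{2/3}$. Predict $\lambda X$, clipped to $[-1,1]$, where $X$ is the sum of the training labels in the block of the test point $J$. Let $\bar y$ be the mean label of a uniformly chosen block. The number of training points in the block of $J$ is hypergeometric with mean at most $\frac13$, so $\mathbb EX^2\le1$. Also,
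$$
\mathbb E[Xy_J]=\frac m{N-1}\Big(\frac Nd\,\mathbb E\bar y^2-1\Big)\ge\frac13\,\mathbb E\bar y^2-\frac{2m}N,
$$
$$
1-\Phi_u(y)\le\frac{2\alpha}u\big(N\,\mathbb E|\bar y|+m\big)\le4\alpha\,\mathbb E|\bar y|+\frac{4\alpha m}N .
$$
The excess risk is therefore at most
$$
\max_{x\ge0}\Big\{4\alpha x-\tfrac23\lambda x^2\Big\}+\lambda^2+4(\alpha+\lambda)\frac mN
\le\frac{6\alpha^2}\lambda+9\lambda^2=15\,\alpha^{4/3}.\qquad∎
$$
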